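\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\def\R{\mathbf{R}}
\def\oW{\overline W}
\def\oD{\overline D}
\def\oI{\overline I}
\def\E{\mathcal E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On the relaxation of Tikhonov regularization with a defect under quasilinear state laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pedregal's variant of Tikhonov regularization replaces the state equation by a penalty on the $H^{-1}$-norm of its residual. We examine it for the law $-\dv[(\kappa+|\nabla u|^{p-2})\nabla u]=v$, with $p>2$ and $\kappa\ge0$, in dimension $N\ge2$. For the $p$-Laplacian ($\kappa=0$) and every value of the penalty parameter, there are bounded targets without an optimal pair. We compute the relaxation of the penalty in this case: for every $p>2$ its density is given by simple laminates and is polyconvex. For $\kappa>0$, the same formula gives the quasiconvex envelope if and only if $p\le28$. Whenever the formula holds, the relaxed problems have solutions, and these approach, along subsequences, solutions of the exact control problem as the penalty grows.
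\end{abstract}
\maketitle

\section{Introduction}
One way to uncouple state and control in an optimal control problem is to tolerate an error in the state law and charge its size to the cost. In the form proposed in \cite{P}, every pair $(u,v)$ is feasible and determines a defect $w\in H^1_0(\Omega)$. For a law in divergence form, this leads to the problem
\begin{equation}\label{problem}
\hbox{Minimize in }(u,v):\quad I[u,v]=\int_\Omega\left(\frac12|u-\overline u|^2+\frac\mu2|v|^2+\frac\lambda2|\nabla w|^2\right)dx
\end{equation}
under
\begin{equation}\label{defect}
-\dv[A(\nabla u)+\nabla w]=v\hbox{ in }\Omega,\quad u=w=0\hbox{ on }\partial\Omega.
\end{equation}
The analysis in \cite{P} covers linear principal parts, with a non-linearity in a lower-order term. Non-linear maps $A$ appear there in a general framework whose hypotheses are left open. We ask what problem \eqref{problem} really solves when $A$ is non-linear, in the model case
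$$
A(\xi)=(\kappa+|\xi|^{p-2})\xi,\quad p>2,\quad\kappa\ge0.
$$
This includes the $p$-Laplacian, and laws of Forchheimer ($p=3$) and Kerr ($p=4$) type.

Since $A$ is monotone, the exact control problem has solutions. Two new difficulties come with the defect:
\begin{enumerate}
\item the map $u\mapsto\dv A(\nabla u)$ is not weakly continuous, so fine oscillations of $u$ may lower the size of $w$;
\item this size is a minimum over fluxes,
\begin{equation}\label{flux}
D[u,v]:=\int_\Omega|\nabla w|^2\,dx=\min_{-\dv\sigma=v}\int_\Omega|\sigma-A(\nabla u)|^2\,dx,
\end{equation}
so its relaxation is a vector problem although $u$ is scalar.
\end{enumerate}

The best that oscillations in parallel layers can do is to replace the last integrand by
\begin{equation}\label{formula}
\begin{split}
\oW(\xi,\sigma)=\inf\Big\{&\big|\sigma-\theta A(\xi_1)-(1-\theta)A(\xi_2)\big|^2\\
&+\theta(1-\theta)\frac{[(A(\xi_1)-A(\xi_2))\cdot(\xi_1-\xi_2)]^2}{|\xi_1-\xi_2|^2}\Big\}.
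\end{split}
\end{equation}
The infimum runs over all decompositions $\xi=\theta\xi_1+(1-\theta)\xi_2$ with $\theta\in[0,1]$, and the quotient is zero if $\xi_1=\xi_2$. Our main result (Theorem \ref{main}) is that, in dimension $N\ge2$, no other microstructure improves on this value precisely when
\begin{equation}\tag{H}\label{H}
\kappa=0\quad\hbox{or}\quad p\le28.
\end{equation}
The exponent $28$ comes from a discriminant, which decides whether a certain function of one variable can have three double zeros.

Under \eqref{H} we then identify the relaxed control problem (Theorem \ref{relax}) and its limit as $\lambda\to\infty$ (Theorem \ref{limit}). For $\kappa=0$ we show that relaxation cannot be avoided: for all $\mu,\lambda>0$ there is a bounded target, depending on them, for which \eqref{problem} has no solution (Theorem \ref{none}). We do not treat $p<2$, and we do not identify the envelope when \eqref{H} fails.

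Our general strategy is classical. Lower bounds from the weak continuity of the div-curl product go back to Murat and Tartar \cite{T}. They were matched by laminates in \cite{KS,K}, and in optimal design with costs depending on the gradient in \cite{P1,P2}; the integrands there are minima of quadratic functions. Abstract relaxation theorems under differential constraints are in \cite{FM,BFL}. The closest work we know is \cite{CMO}, where the distance to a constitutive relation is minimized over compatible and equilibrated fields, and the relaxed relation is computed for a two-well material. A monotone relation like ours is already stable under the weak convergence of such fields, and minimum residual methods such as \cite{CH} aim at the zero of the residual. In \eqref{problem} the residual does not vanish in general, so the whole envelope is needed. Laminates were also applied to the $p$-Laplace operator in \cite{CT,S}, to disprove regularity and a priori estimates below the energy exponent. We know of no earlier computation of the envelope of \eqref{flux} for these laws.

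\section{Main results for the integrand}
The following assumptions are in force throughout:
\begin{enumerate}
\item $\Omega\subset\R^N$, $N\ge2$, is a smooth, bounded domain;
\item $p>2$, $\kappa\ge0$, and we put $p'=p/(p-1)$, $q=2(p-1)$;
\item $\overline u\in L^2(\Omega)$ and $\mu,\lambda>0$;
\item pairs $(u,v)$ range over $W^{1,q}_0(\Omega)\times L^2(\Omega)$, so that $A(\nabla u)\in L^2$.
\end{enumerate}
The letters $c$, $C$ denote positive constants that may change from line to line.

For $P=(\xi,\sigma)\in\R^N\times\R^N$ set
$$
W(P)=|\sigma-A(\xi)|^2,\quad\pi(P)=\xi\cdot\sigma.
$$
Two points are \emph{compatible} if $\pi(P_1-P_2)=0$. A \emph{simple laminate} is a probability measure on two compatible points. Splitting its atoms into simple laminates with those barycenters gives a laminate of second order.

A function $\ell$ is \emph{polyaffine} if $\ell+2t\pi$ is affine for some $t\in\R$; it is then affine between compatible points. A supremum of polyaffine functions is called \emph{polyconvex}. The \emph{quasiconvex envelope} of $W$ at $P$ is the infimum of the means of $W(P+(\nabla\varphi,\eta))$ over smooth periodic $\varphi$, $\eta$, with $\eta$ divergence-free and of mean zero. It lies above every polyaffine minorant of $W$ and is convex between compatible points \cite{T,FM}. For $N=2$ these are the usual notions for $2\times2$ matrices.

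With $r_i=\sigma_i-A(\xi_i)$ we have
$$
\theta W(P_1)+(1-\theta)W(P_2)=|\theta r_1+(1-\theta)r_2|^2+\theta(1-\theta)|r_1-r_2|^2,
$$
and compatibility prescribes only the component of $r_1-r_2$ along $\xi_1-\xi_2$. Hence $\oW(P)$ is the infimum of the means of $W$ over simple laminates with barycenter $P$. In particular $\ell\le\oW\le W$ for every polyaffine $\ell\le W$.

\begin{theorem}\label{main}
\begin{enumerate}
\item Under \eqref{H}, the infimum \eqref{formula} is attained, and for each $P$ there is a polyaffine $\ell\le W$ with $\ell(P)=\oW(P)$. Thus $\oW$ is continuous and polyconvex, and it is the quasiconvex envelope of $W$.
\item If $\kappa>0$ and $p>28$, there is a laminate of second order on which the mean of $W$ is strictly less than the value of $\oW$ at its barycenter. Thus $\oW$ is not the quasiconvex envelope of $W$.
\end{enumerate}
\end{theorem}

\subsection{Contact points}
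Let $\ell$ be polyaffine with $t>0$. Completing the square in $\sigma$ gives
\begin{gather}
W-\ell=|\sigma-A(\xi)+t(\xi-\alpha)|^2+2t\,\Phi(\xi),\label{square}\\
\Phi(\xi)=|\xi|^p+\omega|\xi|^2+m-(|\xi|^{p-2}\alpha+\beta)\cdot\xi,\quad\omega=\kappa-\frac t2.\nonumber
\end{gather}
For fixed $t$, the parameters $(\alpha,\beta,m)\in\R^N\times\R^N\times\R$ correspond bijectively to the affine part of $\ell$. Outside a bounded set,
\begin{equation}\label{growth}
W-\ell\ge c(|\xi|^p+|\sigma|^{p'}),
\end{equation}
uniformly under small changes of $\ell$. Moreover $\ell\le W$ if and only if $\Phi\ge0$. In that case the \emph{contact points}, where $W=\ell$, are
\begin{equation}\label{contact}
(\xi,\,A(\xi)-t(\xi-\alpha)),\quad\Phi(\xi)=0.
\end{equation}

To count them we pass to one variable. For $\xi\ne0$ put
$$
s=|\xi|^{p-2},\quad b=\frac2{p-2},\quad k(s)=s^{b/2}(s+\omega)+ms^{-b/2},
$$
so that
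\begin{equation}\label{polar}
\frac{\Phi(\xi)}{|\xi|}=k(s)-(s\alpha+\beta)\cdot\frac\xi{|\xi|}.
\end{equation}
Then $\Phi\ge0$ means $k(s)\ge|s\alpha+\beta|$ for all $s>0$. Suppose this holds, with $(\alpha,\beta)\ne0$, and consider
$$
F(s)=k(s)^2-|s\alpha+\beta|^2\ge0.
$$
At a zero $s_0$ of $F$ we have $s_0\alpha+\beta\ne0$. Otherwise $\alpha\ne0$, and the smooth function $k$ would vanish at $s_0$ while $k(s)\ge|\alpha||s-s_0|$. So the zeros $\xi\ne0$ of $\Phi$ correspond bijectively to the positive zeros of $F$, and each such $\xi$ is a positive multiple of $s\alpha+\beta$.

If $F''(s_0)>0$, then \eqref{polar} shows that $\Phi$ grows quadratically near its zero, both in modulus and in direction. By \eqref{square}, $W-\ell\ge c|P-P_0|^2$ near the corresponding contact point $P_0$. We call such a point \emph{non-degenerate}.

Since $F$ differs from $s^b(s+\omega)^2+m^2s^{-b}$ by a polynomial of degree at most two,
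\begin{equation}\label{third}
\frac{s^{3-b}}bF'''=(b+1)(b+2)(s^2-m^2s^{-2b})+2\omega(b^2-1)s+\omega^2(b-1)(b-2),
\end{equation}
and
\begin{equation}\label{quadratic}
\frac{(s^{b+3}F''')'}{2b\,s^{2b-1}}=(b+1)^2(b+2)s^2-\omega(2b+1)(1-b^2)s+\omega^2b(1-b)(2-b).
\end{equation}
The discriminant of this last polynomial is
\begin{equation}\label{disc}
\omega^2(1+b)^2(1-b)(1-13b),
\end{equation}
and $b=1/13$ corresponds to $p=28$.

\begin{lemma}\label{two}
Assume \eqref{H}, and let $\ell\le W$ be polyaffine with $t>0$. Then either there are at most two contact points, or $\pi(P_1-P_2)<0$ for any two distinct contact points. If $\kappa=0$, no contact point has $\xi=0$, and when there are exactly two, both are non-degenerate.
\end{lemma}
\begin{proof}
Adding $\Phi(\xi)\ge0$ and $\Phi(-\xi)\ge0$ shows that $m\ge0$, and that $m>0$ if $\omega<0$. The latter applies when $\kappa=0$, and then $\Phi(0)\neq0$.

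If $\alpha=\beta=0$, the zeros of $\Phi$, if any, form either the origin or the sphere $p|\xi|^{p-2}=t-2\kappa$. On that sphere \eqref{contact} gives $\sigma=-(\kappa+(p-1)|\xi|^{p-2})\xi$, so the second alternative holds. From now on $(\alpha,\beta)\ne0$.

If $m=0$, the origin minimizes $\Phi$, so $\beta=0$. Any other zero has the direction of $\alpha$, and its modulus is a critical point of $\rho^{p-2}-|\alpha|\rho^{p-3}+\omega$. There is at most one such $\rho>0$.

Let $m>0$. We count the zeros of $F$, all of which have even multiplicity, in three cases.

\emph{Case $\omega(b-1)\ge0$.} The right-hand side of \eqref{third} has positive derivative. By Rolle's theorem, $F$ has at most four zeros counted with multiplicity.

\emph{Case $\omega<0$, $b>1$.} After rescaling $s$ we may take $\omega=-1$. With $y=1-s$,
$$
\frac{s^{4-b}}bF''''=(b-1)\big[12-8(b+1)y+(b+1)(b+2)y^2\big]+(b+1)(b+2)(b+3)m^2s^{-2b}.
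$$
This is positive if $y\le0$. If $y>0$, the inequality $k\ge0$ gives $ms^{-b}\ge y$, and the right-hand side is at least
$$
2\big[6(b-1)-4(b^2-1)y+(b+1)^2(b+2)y^2\big].
$$
The bracket has discriminant $-8(b-1)(b+1)^2(b+8)<0$. So $F''''>0$, and again $F$ has at most four zeros counted with multiplicity.

\emph{Case $\omega>0$, $b<1$.} Now $\kappa>0$, so $b\ge1/13$ by \eqref{H}. By \eqref{quadratic} and \eqref{disc}, $s^{b+3}F'''$ is strictly increasing. Three distinct zeros of $F$ would give five distinct zeros of $F'$ and three of $F'''$, which is impossible.

If $\kappa=0$, only the first two cases occur. Two distinct zeros of $F$ are then exactly double.
\end{proof}

\subsection{The envelope}
\begin{proof}[Proof of Theorem \ref{main}(1)]
If $W(P)=0$, take $\ell=0$ and the Dirac mass at $P$. Fix then $P=(\xi,\sigma)$ with $r=\sigma-A(\xi)\ne0$.

We first find a polyaffine minorant that is positive at $P$. Let $P_0=(\xi_0,A(\xi_0))$ and $t_0=|\xi_0|^{p-2}$. The standard inequality
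$$
(A(\xi_0+h)-A(\xi_0))\cdot h\ge\frac12t_0|h|^2
$$
gives, for $P'=(\xi_0+h,A(\xi_0+h)+r')$,
$$
W(P')+2t_0\pi(P'-P_0)\ge|r'+t_0h|^2\ge0.
$$
So $-2t_0\pi(\cdot-P_0)\le W$. For $\xi_0=\xi+\epsilon r$ with $\epsilon>0$ small, this minorant is positive at $P$.

Next we choose the best minorant. Put
$$
T(P')=(P'-P,\pi(P'-P))\in\R^{2N+1},\quad G(y)=\inf_{P'}\,[W(P')-y\cdot T(P')].
$$
The function $G$ is upper semicontinuous. Because $\pi$ is indefinite, for each $y\ne0$ some $P'$ has $y\cdot T(P')>0$. By compactness of the unit sphere, $G(y)\le C-c|y|$. Hence $G$ has a maximizer $y$, and $\ell=G(y)+y\cdot T$ has the largest value at $P$ among polyaffine minorants of $W$. In particular $\ell(P)>0$.

Since $\ell\le0$ on the graph of $A$, comparing orders of growth shows that either $t>0$ or $\ell$ is a non-positive constant. Thus $t>0$. By \eqref{growth}, the contact set $K$ is non-empty and compact.

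The origin lies in the convex hull of $T(K)$. If not, some $y'$ would satisfy $y'\cdot T\le-1$ on $K$, and \eqref{growth} would give $G(y+\epsilon y')>G(y)$ for small $\epsilon>0$. So there are distinct $P_i\in K$ and weights $\theta_i>0$, of sum one, with
$$
\sum_i\theta_iP_i=P,\quad 0=\sum_i\theta_i\pi(P_i-P)=\sum_{i<j}\theta_i\theta_j\pi(P_i-P_j).
$$
By Lemma \ref{two}, these are either one point or two compatible points. Therefore
$$
\ell(P)\le\oW(P)\le\sum_i\theta_iW(P_i)=\sum_i\theta_i\ell(P_i)=\ell(P).
$$

As a supremum of continuous functions, $\oW$ is lower semicontinuous. It is upper semicontinuous because laminates can be translated. The quasiconvex envelope lies between $\ell$ and $\oW$, so it equals $\oW$.
\end{proof}

\subsection{Exponents beyond $28$}
We use Descartes' rule for real exponents \cite[Part V, Chapter 1]{PS}: a non-trivial linear combination of powers has at most as many positive zeros, counted with multiplicity, as there are sign changes in its coefficients.

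\begin{lemma}\label{three}
If $0<b<1/13$, there are $\omega,m>0$ and linearly independent $\alpha,\beta\in\R^N$ such that $F\ge0$ has exactly three positive zeros, all of them double.
\end{lemma}
\begin{proof}
Given $0<s_1\le s_2\le s_3$, there is a non-trivial combination
$$
F=a_0s^{-b}+a_1+a_2s^b+a_3s+a_4s^{1+b}+a_5s^2+a_6s^{2+b}
$$
with a double zero at each $s_i$, multiplicities being added when points coincide. By Descartes' rule its coefficients are non-zero and alternate in sign, and it has no further zeros. With $a_6=1$ it is therefore unique and non-negative, and it depends continuously on $(s_1,s_2,s_3)$.

If $R:=a_4^2/(4a_2a_6)$ equals $1$, then $F=k^2-Q$, where $\omega=a_4/2$, $m=\sqrt{a_0}$, and $Q$ is a polynomial of degree at most two. We need three distinct points for which $R=1$ and $Q$ has negative discriminant. Indeed $Q(s_i)=k(s_i)^2>0$, so in that case $Q=|s\alpha+\beta|^2$ with $\alpha$, $\beta$ independent.

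A combination of $n$ powers $s^{e_i}$ with a zero of order $n-1$ at $s=1$ has coefficients proportional to $1/\prod_{j\ne i}(e_i-e_j)$. This gives
$$
R(1,1,1)=\frac{4b(4-b^2)}{(1+2b)^2(1-b)}<1,
$$
the inequality being equivalent to $b<1/13$.

Now take the points $(\epsilon,1,1)$, normalize the coefficient vector to unit length, and let $\epsilon\to0$. The conditions $F(\epsilon)=\epsilon F'(\epsilon)=0$ force $a_0,a_1\to0$. Every limit is thus a non-trivial combination of the last five powers with a fourfold zero at $1$. The same formula yields
$$
\lim_{\epsilon\to0}R(\epsilon,1,1)=\frac{(2-b)(1+b)}{b(1-b)}>1.
$$
By continuity, for all small $\delta>0$ there is $\epsilon_\delta$, in a fixed compact subset of $(0,1)$, with $R(\epsilon_\delta,1,1+\delta)=1$. Let $\epsilon_*$ be a limit point as $\delta\to0$. It suffices to prove that $Q$ has negative discriminant for the points $(\epsilon_*,1,1)$.

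For these points $F$ has a fourfold zero at $1$, so $Q$ is the second-order Taylor polynomial of $k^2$:
$$
Q(s)=[k(1)+k'(1)(s-1)]^2+k(1)k''(1)(s-1)^2.
$$
We must show that
\begin{equation}\label{kpp}
k''(1)=\frac b4\big[(2+b)(1+m)-\omega(2-b)\big]>0.
\end{equation}
By Rolle's theorem, $F'''$ vanishes at $1$ and at two distinct points of $(\epsilon_*,1)$. So both roots of the polynomial in \eqref{quadratic} lie in $(0,1)$, and their sum satisfies
$$
\frac{\omega(2b+1)(1-b)}{(b+1)(b+2)}<2.
$$
Hence $\omega<6$ and $b\omega<1$. Solving $F'''(1)=0$ for $m^2$ in \eqref{third}, we find
$$
m^2-\left(\omega\frac{2-b}{2+b}-1\right)^2=\frac{2\omega}{2+b}\left(1-\frac{b\omega(2-b)}{(1+b)(2+b)}\right)>0,
$$
which proves \eqref{kpp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
The scaling $(\xi,\sigma)\mapsto(z\xi,z^{p-1}\sigma)$, $z>0$, changes $\kappa$ into $z^{p-2}\kappa$. So it is enough to treat one positive value of $\kappa$.

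Lemma \ref{three} provides $\Phi\ge0$ with three zeros $\xi_i$, which are pairwise linearly independent. Put
$$
\gamma_{ij}=\frac{(|\xi_i|^{p-2}\xi_i-|\xi_j|^{p-2}\xi_j)\cdot(\xi_i-\xi_j)}{|\xi_i-\xi_j|^2}>0,
$$
and label the points so that $\gamma_{12}$ is the median of these three numbers. Choose
$$
t=2(\omega+\gamma_{12}),\quad\kappa=2\omega+\gamma_{12}.
$$
Then $\omega=\kappa-t/2$, and \eqref{square} defines a polyaffine $\ell\le W$ with three non-degenerate contact points $P_i$. They satisfy
$$
\pi(P_i-P_j)=(\gamma_{ij}-\gamma_{12})|\xi_i-\xi_j|^2.
$$
Thus $P_1$ and $P_2$ are compatible, and by continuity some $P_0\in[P_1,P_2]$ is compatible with $P_3$.

The $P_i$ are not collinear. If they were, the vectors $\xi_i$ and $|\xi_i|^{p-2}\xi_i$ would satisfy a common affine relation. Taking the scalar product with a vector $n$ such that $n\cdot\xi_i=1$ for all $i$, we would contradict the strict convexity of $|\xi|^{p-2}$.

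Let $\Gamma$ be the union of the three sides of the triangle $P_1P_2P_3$. Let $d$ be the distance to its vertices, and let $\psi(d)=\sqrt{1+d^2}-1$. Non-degeneracy and \eqref{growth} give $W-\ell\ge c\,\psi(d)$. If $Z=\theta X+(1-\theta)Y$, replacing $X$ and $Y$ by their nearest vertices shows that
$$
\dist(Z,\Gamma)\le\theta d(X)+(1-\theta)d(Y).
$$
Since $\psi$ is convex and increasing,
\begin{equation}\label{gap}
\oW(Z)-\ell(Z)\ge c\,\psi(\dist(Z,\Gamma)).
\end{equation}

For small $\epsilon>0$ take
$$
X=(1-2\epsilon)P_0+\epsilon(P_1+P_2),\quad Y=X+P_3-P_0,\quad Z=(1-\epsilon)X+\epsilon Y.
$$
Split $Z$ into the compatible points $X$, $Y$, and then $X$ into $P_1$, $P_2$. Because $|Y-P_3|=O(\epsilon)$, the mean of $W$ on this laminate is
$$
\ell(Z)+\epsilon(W-\ell)(Y)=\ell(Z)+O(\epsilon^3).
$$
On the other hand, $Z=(1-3\epsilon)P_0+\epsilon(P_1+P_2+P_3)$ has all its barycentric coordinates at least $\epsilon$. So \eqref{gap} gives $\oW(Z)\ge\ell(Z)+c\epsilon^2$.
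\end{proof}

\section{The relaxed problem}
We need the global Calder\'on--Zygmund estimate for the $p$-Laplacian \cite{KZ}, in the following form. If $u\in W^{1,p}_0(\Omega)$ solves $\dv(|\nabla u|^{p-2}\nabla u)=\dv f$ with $f\in L^2$, then $u\in W^{1,q}_0(\Omega)$ and $\|\nabla u\|_q^{p-1}\le C\|f\|_2$. Apply it to \eqref{defect}, with $\kappa\nabla u$ moved into $f$. Since $p-1>1$, that term can be absorbed, and
\begin{equation}\label{coercive}
\|\nabla u\|_q^q\le C(1+\|v\|_2^2+D[u,v]).
\end{equation}
Define
$$
\oD[u,v]=\inf\left\{\int_\Omega\oW(\nabla u,\sigma)\,dx:\ \sigma\in L^2(\Omega;\R^N),\ -\dv\sigma=v\right\},
$$
and let $\oI$ be the cost obtained from $I$ by replacing $D$ with $\oD$.

\begin{theorem}\label{relax}
Assume \eqref{H}. The infimum defining $\oD$ is attained, and:
\begin{enumerate}
\item if $(u_j,v_j)\rightharpoonup(u,v)$ in $W^{1,q}_0\times L^2$, then $\oD[u,v]\le\liminf D[u_j,v_j]$;
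\item for every $(u,v)$ there are $u_j\rightharpoonup u$ in $W^{1,q}_0$ with $D[u_j,v]\to\oD[u,v]$.
\end{enumerate}
Consequently $\min\oI=\inf I$, and the minimizers of $\oI$ are exactly the weak limits of minimizing sequences for $I$.
\end{theorem}
\begin{proof}
For (1), pass to a subsequence that realizes the lower limit and along which $\sigma_j=A(\nabla u_j)+\nabla w_j\rightharpoonup\sigma$ in $L^2$. Then $-\dv\sigma=v$. Since $u_j\to u$ in $L^2$, the identity
$$
\sigma_j\cdot\nabla u_j=\dv(u_j\sigma_j)+u_jv_j
$$
shows that $\sigma_j\cdot\nabla u_j\to\sigma\cdot\nabla u$ in distributions. These products are bounded in $L^{2q/(q+2)}$, and $q>2$, so they also converge weakly in $L^1$. The same is then true of $\ell(\nabla u_j,\sigma_j)$ for every polyaffine $\ell$.

By Theorem \ref{main}, $\oW$ is the supremum of a sequence of polyaffine functions $\ell_i\le W$, with $\ell_1=0$. Partition $\Omega$ according to which of $\ell_1,\dots,\ell_n$ is largest at $(\nabla u,\sigma)$, pass to the limit on each piece, and let $n\to\infty$. We obtain
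\begin{equation}\label{lower}
\int_\Omega\oW(\nabla u,\sigma)\,dx\le\liminf_{j\to\infty}D[u_j,v_j].
\end{equation}

For (2), note that for every state $u'$ and every $\sigma'\in L^2$,
\begin{equation}\label{triangle}
D[u',v]^{1/2}\le\|\sigma'-A(\nabla u')\|_2+\|v+\dv\sigma'\|_{H^{-1}}.
\end{equation}
Fix $\sigma$ with $-\dv\sigma=v$. Approximate $u$ in $W^{1,q}_0$ by a piecewise affine $u'$, and $\sigma$ in $L^2$ by a piecewise constant $\sigma'$, both with finitely many pieces. Since $\oW$ is continuous and $0\le\oW\le C(1+|\xi|^q+|\sigma|^2)$, this changes $\int\oW$ by as little as we wish. It also keeps the last term of \eqref{triangle} as small as we wish.

On an open piece $O$ where $(\nabla u',\sigma')$ is constant, take an optimal laminate $\theta,P_1,P_2$ and put $n=\xi_1-\xi_2$. If $n=0$, then $\oW=W$ there and nothing needs to be done. Otherwise let $\chi$ be the $1$-periodic Lipschitz function with slope $1-\theta$ on $(0,\theta)$ and slope $-\theta$ on $(\theta,1)$. For $\varphi\in C^\infty_c(O;[0,1])$ set
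$$
u_j=u'+j^{-1}\varphi\,\chi(jn\cdot x),\quad\sigma_j=\sigma'+\varphi\,\chi'(jn\cdot x)(\sigma_1-\sigma_2).
$$
By compatibility, $\dv(\sigma_j-\sigma')=\chi'(jn\cdot x)\nabla\varphi\cdot(\sigma_1-\sigma_2)$. This tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. Moreover
$$
\limsup_{j\to\infty}\int_OW(\nabla u_j,\sigma_j)\,dx\le\int_O\oW(\nabla u',\sigma')\,dx+C|\{x\in O:\varphi\ne1\}|.
$$
By \eqref{triangle} and a diagonal argument, which also runs over $\sigma$, there are $u_j\to u$ in $L^2$ with $\limsup D[u_j,v]\le\oD[u,v]$. By \eqref{coercive} they converge weakly in $W^{1,q}_0$. Now \eqref{lower} proves (2), as well as the attainment of $\oD$.

Finally, minimizing sequences for $I$ are bounded by \eqref{coercive}, so the last assertions follow from (1) and (2).
\end{proof}

\section{Non-existence of optimal solutions}
In this section $\kappa=0$. Then, for every real $z\ne0$,
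\begin{equation}\label{scale}
W(z\xi,|z|^{p-2}z\,\sigma)=|z|^qW(\xi,\sigma).
\end{equation}
We will build a radial relaxed solution with microstructure. For this we need polyaffine minorants at states where gradient and flux are parallel. In the next lemma $f$ stands for the flux, and $a$ for the mean of $A(\xi)$.

\begin{lemma}\label{collinear}
There are locally Lipschitz functions $z$, $t>0$, $\tau$ of $(a,f)\in\R^2\setminus\{0\}$, positively homogeneous of degrees $\frac1{p-1}$, $\frac{p-2}{p-1}$, $\frac{2p-3}{p-1}$ respectively, with the following properties. For a unit vector $e$, put $P_0=(ze,fe)$ and
$$
E(h,\eta)=W(P_0+(h,\eta))-\oW(P_0)-2\tau e\cdot h-2(f-a)e\cdot\eta+2t\,h\cdot\eta.
$$
Then
\begin{equation}\label{excess}
E\ge c\min(|\eta|^2,t|\eta|^{p'}),\quad t|h|^p\le C(E+a^2+f^2).
\end{equation}
If $f>0$ and $|a|/f$ is small enough, then $E(0,\eta)>0$ for every $\eta$.
\end{lemma}
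\begin{proof}
Apply the proof of Theorem \ref{main}(1) at the point $(0,e)$. By Lemma \ref{two}, the resulting $\ell$ has exactly two contact points $P_\pm$, which are compatible and non-degenerate.

Their gradients average to zero, so they lie on a line through the origin. They are multiples of $s_\pm\alpha+\beta$ with $s_+\ne s_-$, so $\alpha$ and $\beta$ lie on that line too. By \eqref{contact} so do their fluxes, which must then coincide by compatibility. Thus
$$
P_\pm=(z_\pm e,e),\quad z_-<0<z_+.
$$
Put $a_\pm=|z_\pm|^{p-2}z_\pm$. Non-degeneracy and \eqref{growth} give
\begin{equation}\label{base}
W-\ell\ge c\min(|\sigma-e|^2,|\sigma-e|^{p'}),\quad|\xi|^p\le C(W-\ell+1).
\end{equation}

For $f=1$ and $a=\theta a_++(1-\theta)a_-$, $\theta\in[0,1]$, let $z=\theta z_++(1-\theta)z_-$, and take $t$ from $\ell$. The gradient of $\ell$ is affine and agrees with that of $W$ at $P_\pm$. Hence $\partial_\sigma\ell(P_0)=2(1-a)e$, while $\partial_\xi\ell(P_0)=2\tau e$ with $\tau$ independent of $\theta$. So $E=W-\ell$, and \eqref{excess} follows from \eqref{base}. If $a_-<a<a_+$, then $z\ne z_\pm$, which gives the last assertion.

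For $a=1$ and $1/a_-\le f\le1/a_+$, let $z=1$ and $\tau=-(p-1)(f-1)$. Write $\delta A=A(e+h)-A(e)$. With $W(P_0)$ in place of $\oW(P_0)$, the expression $E$ becomes
$$
|\eta-\delta A|^2-2(f-1)\,e\cdot(\delta A-A'(e)h)+2t\,h\cdot\eta,
$$
which is affine in $(f,t)$. At the endpoints $f=1/a_\pm$, the point $P_0$ is the image of $P_\pm$ under \eqref{scale}. There \eqref{excess} holds with the rescaled value of $t$. Interpolating $t$ affinely in $f$, we obtain \eqref{excess} on the whole interval. In particular a polyaffine minorant touches $W$ at $P_0$, so $\oW(P_0)=W(P_0)$.

The non-zero multiples of these two segments cover $\R^2\setminus\{0\}$. We extend the three functions by \eqref{scale}; the definitions agree on the common rays. By rotational invariance they can be taken independent of $e$.
\end{proof}

\begin{theorem}\label{none}
Let $\kappa=0$ and $p>2$. For all $\mu,\lambda>0$ there is a target $\overline u\in L^\infty(\Omega)$ for which problem \eqref{problem} has no optimal pair.
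\end{theorem}
\begin{proof}
Put $J[u,v]=\frac\mu2\|v\|_2^2+\frac\lambda2D[u,v]$, so that $J[Mu,M^{p-1}v]=M^qJ[u,v]$ for $M>0$. It is enough to find $\epsilon>0$ and a bounded $\overline u$ such that
\begin{equation}\label{eps}
\frac12\|u-\overline u\|_2^2+\epsilon J[u,v]
\end{equation}
has no minimizer. The required target is then $M\overline u$, with $M^{q-2}=\epsilon$.

\emph{The candidate.} We may assume that $\{|x|\le2R\}\subset\Omega$. Let $\rho=|x|$ and $e=x/\rho$. Define
$$
f(\rho)=\exp\left(-\frac1{(\rho-R)(2R-\rho)}\right)\hbox{ on }(R,2R),
$$
and $f=0$ elsewhere. Set
$$
\sigma_0=fe,\quad v_0=-\dv\sigma_0,\quad w_0=-\frac\mu\lambda v_0,\quad a=f-w_0'.
$$
On $(R,2R)$ the quotient $a/f$ is a rational function without poles. It tends to $-\infty$ at both ends, where $f''$ dominates. It exceeds $1$ somewhere, because $w_0'$ takes negative values. Hence $a$ vanishes at an interior point.

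Evaluate $z$, $t$, $\tau$ at $(a(\rho),f(\rho))$, and extend them by zero outside the annulus. There we also put $P_0=0$ and $E=W$, so that \eqref{excess} holds everywhere. Let $u_0$ be the radial Lipschitz function with $u_0'=z$ that vanishes for $\rho\ge2R$.

The functions $a$, $a'$, $f'$ are rational multiples of $f$, and $f$ decays faster than any power at the ends. By homogeneity, $t$ and $\tau$ are therefore Lipschitz, and
$$
|\nabla t|\le Ct^{1-\nu}
$$
for any fixed $\nu>0$. We take $\nu<\min(1/N,1/p)$, and put
$$
g=-\lambda\dv(\tau e)\in L^\infty(\Omega),\quad J_0=\frac\mu2\|v_0\|_2^2+\frac\lambda2\int_\Omega\oW(\nabla u_0,\sigma_0)\,dx.
$$

\emph{A lower bound for $J$.} Given a pair $(u,v)$ with $J[u,v]\le J_0+1$, write
$$
U=u-u_0,\quad V=v-v_0,\quad\eta=A(\nabla u)+\nabla w-\sigma_0,\quad\E=\int_\Omega E(\nabla U,\eta)\,dx.
$$
We have $-\dv\eta=V$, $(f-a)e=\nabla w_0$ and $\mu v_0+\lambda w_0=0$. Integrating by parts,
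\begin{equation}\label{expand}
J[u,v]-J_0=\int_\Omega gU+\frac\mu2\|V\|_2^2+\frac\lambda2\E-\lambda\int_\Omega tUV+\lambda\int_\Omega U\nabla t\cdot\eta.
\end{equation}
Young's inequality and \eqref{excess} give
$$
|U\nabla t\cdot\eta|\le\frac18E+CU^2+Ct^{1-p\nu}|U|^p.
$$
With $\zeta=(|U|-1)_+$ we have $|U|^p\le C(U^2+\zeta^p)$. It remains to control $X=\int_\Omega t^{1-p\nu}\zeta^p$.

Let $S=\{|U|>1\}$, so that $|S|\le\|U\|_2^2$. Functions $\varphi\in W^{1,p}_0$ that vanish outside $S$ satisfy $\int|\varphi|^p\le C|S|^{p/N}\int|\nabla\varphi|^p$. Apply this to $\zeta$, using \eqref{coercive}, and to $t^{1/p}\zeta$, using \eqref{excess}:
$$
\int_\Omega\zeta^p\le C|S|^{p/N},\quad\int_\Omega t\zeta^p\le C|S|^{p/N}(\E+|S|+X).
$$
If $|S|=0$, then $X=0$. Otherwise H\"older's inequality yields
$$
X\le C|S|^{p/N}(\E+|S|+X)^{1-p\nu}\le C|S|^{p/N-p\nu}(\E+|S|+X).
$$
The last exponent of $|S|$ is positive. So when $\|U\|_2$ is small, $X$ is at most a small multiple of $\E+\|U\|_2^2$, and \eqref{expand} gives
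\begin{equation}\label{prox}
J[u,v]-J_0\ge\int_\Omega gU+\frac\lambda4\E-C\|U\|_2^2.
\end{equation}

\emph{Conclusion.} Take $\overline u=u_0+\epsilon g$ with $\epsilon$ small. By Theorem \ref{relax}, the infimum of \eqref{eps} is at most $\frac12\epsilon^2\|g\|_2^2+\epsilon J_0$. A minimizer $(u,v)$ would therefore satisfy $J[u,v]\le J_0+1$ and $\|U\|_2\le C\sqrt\epsilon$. By \eqref{prox},
$$
0\ge\frac12\|U\|_2^2-\epsilon\int_\Omega gU+\epsilon(J[u,v]-J_0)\ge\Big(\frac12-C\epsilon\Big)\|U\|_2^2+\frac{\epsilon\lambda}4\E.
$$
Hence $U=0$ and $E(0,\eta)=0$ almost everywhere. This contradicts the last assertion of Lemma \ref{collinear} near a sphere on which $a=0$ and $f>0$.
\end{proof}

\section{Limit behavior as $\lambda\to\infty$}
The microstructure does not prevent the method from approximating the exact problem. For $v\in L^2(\Omega)$, let $u_v\in W^{1,p}_0(\Omega)$ be the unique solution of $-\dv A(\nabla u_v)=v$. By the Calder\'on--Zygmund estimate it belongs to $W^{1,q}_0(\Omega)$. The exact problem is
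$$
\hbox{Minimize in }v\in L^2(\Omega):\quad j(v)=\frac12\|u_v-\overline u\|_2^2+\frac\mu2\|v\|_2^2.
$$

\begin{theorem}\label{limit}
Assume \eqref{H}. Fix $\overline u$ and $\mu$, and let $(u_\lambda,v_\lambda)$ minimize $\oI$ for the parameter $\lambda$. Every sequence $\lambda\to\infty$ has a subsequence along which
$$
v_\lambda\to\tilde v\hbox{ in }L^2(\Omega),\quad u_\lambda\to u_{\tilde v}\hbox{ in }W^{1,p}_0(\Omega),
$$
where $\tilde v$ is a minimizer of $j$.
\end{theorem}
\begin{proof}
Subtract the equation of $u_v$ from \eqref{defect} and test with $u-u_v$. The monotonicity of $A$ gives
\begin{equation}\label{mono}
\|\nabla(u-u_v)\|_p^{p-1}\le CD[u,v]^{1/2}.
\end{equation}
By Theorem \ref{relax}(2), the same holds with $\oD$ in place of $D$.

Exact pairs have no defect, so $\oI[u_\lambda,v_\lambda]\le\inf j$. Thus $\oD[u_\lambda,v_\lambda]\to0$, and $u_\lambda-u_{v_\lambda}\to0$ in $W^{1,p}_0$. Along a subsequence, $v_\lambda\to\tilde v$ weakly in $L^2$ and strongly in $H^{-1}$. Applying \eqref{mono} to the pair $(u_{\tilde v},v_\lambda)$ gives $u_{v_\lambda}\to u_{\tilde v}$, and so $u_\lambda\to u_{\tilde v}$ in $W^{1,p}_0$. Finally,
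$$
j(\tilde v)\le\frac12\|u_{\tilde v}-\overline u\|_2^2+\frac\mu2\limsup_{\lambda\to\infty}\|v_\lambda\|_2^2\le\inf j.
$$
Hence $\tilde v$ is optimal and $\|v_\lambda\|_2\to\|\tilde v\|_2$, which makes the convergence of the controls strong.
\end{proof}

\end{document}
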